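# What the extreme L^p-quantiles of a nonnegative unbounded response determine

Claude

*Autonomous unpublished manuscript*

**Abstract** Extreme L^p-quantiles serve as intermediaries for estimating extreme quantiles and expectiles. We determine how much information they carry about a nonnegative unbounded response having the moments needed to define them. For heavy tails satisfying the von Mises condition, the L^p-quantiles of one order $p>1$, known above an arbitrarily high level, fix those of the other orders up to an explicit asymptotic shift, which cannot be removed. Two orders $p<p'$ determine the whole distribution of every such response if and only if exactly one of them is an integer, or neither is and $\lfloor p'\rfloor-\lfloor p\rfloor$ is odd. The remaining non-integer pairs determine the distribution unless its tail index lies in an explicit sequence, and each positive term of that sequence carries a counterexample. Three orders in $(1,2)$ always suffice. We deduce that assumptions on extreme regression L^p-quantiles can constrain the centre of the conditional distribution.

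## 1 Introduction

Quantiles minimize an asymmetric absolute loss [14], and expectiles minimize an asymmetric squared loss [15]. They are the cases $p=1$ and $p=2$ of the L^p-quantiles of [5],

$$q^{(p)}(\alpha)=\arg\min_{t\in\mathbb R}\mathbb E\big[\rho^{(p)}_\alpha(Y-t)-\rho^{(p)}_\alpha(Y)\big],\qquad \rho_\alpha^{(p)}(y)=|\alpha-\mathbb 1_{\{y\le0\}}|\,|y|^p,$$

whose properties as risk measures are studied in [1]. If $Y$ has a regularly varying tail with tail index $0<\gamma<1/(p-1)$, then by [6]

$$\lim_{\alpha\to1}\frac{q^{(p)}(\alpha)}{q^{(1)}(\alpha)}=\left(\frac{\gamma}{B(p,\gamma^{-1}-p+1)}\right)^{-\gamma},\tag{1}$$

where $B$ is the Beta function. The indirect methods of [6, 10, 16] rest on this relation. One estimates extreme L^p-quantiles, usually with $1<p<2$, and converts them into extreme quantiles or expectiles.

In the regression version of this method, due to Girard, Stupfler and Usseglio-Carleve [10], the centre of the distribution appears twice. The conditional mean enters a bias term. Moreover, to treat $p\notin\{1,2\}$, the theory bounds the oscillation in the covariate of the whole conditional distribution function. These features might belong to the particular conversion (1) and its analysis, or they might be inherent in the approach. To decide, one has to know what $q^{(p)}(\alpha)$, for $\alpha$ close to 1, says about the distribution.

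We answer this question for nonnegative unbounded responses with the moments needed to define the L^p-quantiles involved.

- Under the von Mises condition, one order $p>1$ determines extreme quantiles and expectiles (when these exist) up to a bounded additive error, and no conversion formula can make that error vanish for all laws (Theorem 1).
- Two orders may determine the *entire* distribution. We find all pairs for which they always do, and the tail indices at which the other non-integer pairs can fail (Theorem 2). Any non-integer order together with the expectile suffices. So do any three orders in $(1,2)$.
- Under moment conditions, the two-order result has a finite-precision version (Theorem 3).

The results concern population quantities, and no new estimator is proposed.

That the full expectile curve determines the distribution goes back to [15]. Exact relations between different orders are known for Student distributions [2, 3]. The expansions in [6] pass from the distribution to its extreme L^p-quantiles. We know of no earlier solution of the inverse problem for extreme levels alone. The case $p=1$ of Theorem 2, where the tail itself is given, is an instance of the familiar unique continuation property of fractional operators; see [9]. When both orders exceed 1, the tail is unknown too, and this is the main difficulty.

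Our proofs use the transform $\int(1-x/z)^{p-1}\mu(dx)$. For $1<p<2$ it is a standard tool for means of stable and Pitman–Yor random measures [12, 17]; see [7] for related inverse problems. The key observation here is that if two laws share their extreme L^p-quantiles, then the ratio of their transforms is holomorphic at infinity, even when neither transform is. We combine this with a Mercerian lemma in the spirit of [8].

Section 2 fixes the notation and Section 3 states the results. Section 4 gives examples, and Section 5 draws consequences for regression. The proofs are in the Appendix.

## 2 L^p-quantiles at extreme levels

For $p\ge1$, let $\mathcal P_p$ be the set of probability measures on $[0,\infty)$ with unbounded support and a finite moment of order $p-1$. Throughout, $k=p-1$ and $k'=p'-1$. For a possibly signed measure $\mu$, put

$$U_k^\mu(y)=\int_{(y,\infty)}(x-y)^k\mu(dx),\qquad V_k^\mu(y)=\int_{[0,y]}(y-x)^k\mu(dx),$$

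with $0^0=1$. By [13], the L^p-quantile $q_\mu^{(p)}(\alpha)$ of $\mu\in\mathcal P_p$ is the ordinary quantile associated with the survival function

$$\bar F^{(p)}_\mu=\frac{U_k^\mu}{U_k^\mu+V_k^\mu}.$$

We write $\bar F_\mu=\bar F_\mu^{(1)}$. For $p>1$, the ratio $U_k^\mu/V_k^\mu$ is continuous and decreases strictly to 0 on the half-line where $V_k^\mu>0$.

Write $\mu\sim_p\nu$ if $q^{(p)}_\mu(\alpha)=q^{(p)}_\nu(\alpha)$ for all $\alpha$ in some interval $(\alpha_0,1)$. Equivalently,

$$U_k^\nu(y)V_k^\mu(y)=U_k^\mu(y)V_k^\nu(y)\quad\text{for all large }y.\tag{2}$$

We define the tail index of an arbitrary law by

$$\gamma(\mu)=1\Big/\sup\Big\{a\ge0:\int x^a\mu(dx)<\infty\Big\}.$$

This is the usual index when $\bar F_\mu$ is regularly varying. Some statements use the von Mises condition, which implies regular variation with $\gamma(\mu)=\gamma$:

$(\mathcal V_\gamma)$ On some half-line $(y_0,\infty)$, $\mu$ has a density $f$, and $yf(y)/\bar F_\mu(y)\to1/\gamma\in(0,\infty)$.

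## 3 Main results

### 3.1 One order

**Theorem 1** Let $p>1$ and $0<\gamma<1/(p-1)$.

(i) Suppose that $\mu$ satisfies $(\mathcal V_\gamma)$, $\nu\in\mathcal P_p$ and $\mu\sim_p\nu$. Then $\Delta=\int_0^\infty(\bar F_\nu-\bar F_\mu)(x)\,dx$ converges absolutely. For every $p'\in[1,1+1/\gamma)$, we have $\nu\in\mathcal P_{p'}$ and

$$\lim_{\alpha\to1}\big(q^{(p')}_\nu(\alpha)-q^{(p')}_\mu(\alpha)\big)=\frac{\gamma(p'-p)}{1-\gamma(p-1)}\,\Delta.\tag{3}$$

(ii) There are laws $\mu\sim_p\nu$, both satisfying $(\mathcal V_\gamma)$, for which $\Delta\ne0$.

When $\gamma<1$, $\Delta$ is the difference of the means. Any rule that uses only L^p-quantiles at levels tending to 1 eventually gives the same answer for the two laws in (ii). Its relative error for the quantile, or for any other order $p'\neq p$, therefore cannot be $o(1/q^{(1)}(\alpha))$ for both. This is the order of the bias term that [10, Section 3.3] corrects by estimating the conditional mean. Theorem 1 shows that some additional information is indispensable at this order.

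### 3.2 Two orders

The additional information can come from a second order. For $j\ge1$ let

$$\Lambda_j(p,\gamma)=\prod_{i=1}^j\frac{i-p}{1+\gamma(i-p)},$$

and for non-integer $p<p'$ define the set of exceptional tail indices

$$\mathcal E(p,p')=\big\{\gamma\in[0,1/(p'-1)):\ \Lambda_j(p,\gamma)=\Lambda_j(p',\gamma)\text{ for some }j\ge1\big\}.$$

**Theorem 2** Let $1\le p<p'$ and $\mu,\nu\in\mathcal P_{p'}$, and consider the property

$$\mu\sim_p\nu\quad\text{and}\quad\mu\sim_{p'}\nu.\tag{4}$$

(i) Suppose that $p$ and $p'$ are integers. Then (4) holds if and only if $\mu$ and $\nu$ coincide outside a bounded set and have the same first $p'-1$ moments.

(ii) Suppose that exactly one of $p,p'$ is an integer, or that neither is and $\lfloor p'\rfloor-\lfloor p\rfloor$ is odd. Then (4) implies $\mu=\nu$.

(iii) Suppose that neither is an integer and $\lfloor p'\rfloor-\lfloor p\rfloor$ is even. Then $\mathcal E(p,p')$ is an infinite, strictly increasing sequence. If $\gamma(\mu)\notin\mathcal E(p,p')$, then (4) implies $\mu=\nu$. For every positive $\gamma\in\mathcal E(p,p')$, there are two distinct laws satisfying $(\mathcal V_\gamma)$ and (4).

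The uniqueness statements need neither a density nor regular variation. Part (iii) does not assert that every law with an exceptional index is undetermined. When $0\in\mathcal E(p,p')$, we leave open whether a counterexample with index 0 exists.

In the range of orders recommended in [10], one more order removes all exceptions.

**Corollary 1** Let $1<p_1<p_2<p_3<2$ and $\mu,\nu\in\mathcal P_{p_3}$. If $\mu\sim_{p_i}\nu$ for $i=1,2,3$, then $\mu=\nu$.

### 3.3 Finite precision

**Theorem 3** Let $\mu,\nu\in\mathcal P_{p'}$ have finite moments of an integer order $J\ge1$. Let $(p,p')$ be as in Theorem 2(ii), or as in Theorem 2(iii) with $\gamma(\mu)\notin\mathcal E(p,p')$. Suppose that

$$\bar F_\nu^{(r)}(y)/\bar F_\mu^{(r)}(y)=1+o(y^{-J})\quad\text{as }y\to\infty\tag{5}$$

for $r=p$ and $r=p'$. Then $\mu$ and $\nu$ have the same first $J$ moments, and (5) holds for every $r\ge p$ such that $\mu,\nu\in\mathcal P_r$.

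Under these conditions, two orders in $(1,2)$ thus pass their precision on to the expectile without loss.

**Remark 1** Recovering the whole centre is severely ill-posed. Let $\mu$ be atomless, with $M=\mu([0,y_0])>0$. Obtain $\nu$ by replacing the part of $\mu$ on $[0,y_0]$ with its $N$-point Gaussian quadrature rule, which preserves the moments of order below $2N$. The binomial series gives $\bar F_\nu^{(r)}/\bar F_\mu^{(r)}=1+O(4^{-N})$ uniformly on $[2y_0,\infty)$. Yet $\sup|\bar F_\nu-\bar F_\mu|\ge M/(2N)$. □

## 4 Examples

The simulations in [10] use $p=1.7$ and tail indices between 0.3 and 0.5. For $p=1.7$ and $\gamma=0.4$, the limit (3) is $-7\Delta/18$ for the quantile and $\Delta/6$ for the expectile.

By Theorem 2(ii), the order 1.7 determines the distribution when paired with the order 1, the order 2, or any order in $(2,3]$. The quantile and the expectile together determine only the far tail and the mean.

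Two orders in $(1,2)$ fall under Theorem 2(iii). If $k+k'\ge1$, the first exceptional index comes from $j=2$ and equals

$$\frac{k+k'-1}{kk'+(1-k)(1-k')}.$$

For the orders 1.5 and 1.7 this is exactly $0.4$, and the next exceptional index is about $0.551$. Hence two different laws with tail index $0.4$ can share all sufficiently extreme L^{1.5}- and L^{1.7}-quantiles. This cannot happen at any other index in $[0.3,0.5]$.

## 5 Consequences for extreme L^p-quantile regression

Fix a version $\mu_{\mathbf x}\in\mathcal P_{p'}$ of the law of $Y$ given $\mathbf X=\mathbf x$, with L^r-quantiles $q^{(r)}(\alpha|\mathbf x)$.

**Corollary 2** Let $(p,p')$ be as in Theorem 2(ii).

(i) Suppose that $q^{(r)}(\alpha|\mathbf x')=a+b\,q^{(r)}(\alpha|\mathbf x)$ for $r\in\{p,p'\}$ and all $\alpha$ near 1, where $b>0$. Then $\mu_{\mathbf x'}$ is the image of $\mu_{\mathbf x}$ under $y\mapsto a+by$.

(ii) Suppose that $\mu_{\mathbf x}$ is atomless and that a conditional moment of some order greater than $p'-1$ is bounded near $\mathbf x$. If $q^{(r)}(\alpha|\cdot)$ is continuous at $\mathbf x$ for $r\in\{p,p'\}$ and every $\alpha\in(\alpha_0,1)$, then

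$$\lim_{\mathbf x'\to\mathbf x}\ \sup_{y}\big|\bar F_{\mu_{\mathbf x'}}(y)-\bar F_{\mu_{\mathbf x}}(y)\big|=0.$$

By (i), a common location-scale or single-index structure imposed only at extreme levels of two such orders holds for the whole conditional distribution.

Part (ii) concerns the central oscillation denoted by $\omega^{(2)}$ in [10]. For non-integer $p$, and under the stated conditions, it must tend to 0 as soon as the extreme regression L^p-quantiles and the extreme regression quantiles (or expectiles) are continuous. For two integer orders this fails, by Theorem 2(i). Remark 1 shows that no polynomial rate can be deduced in this way.

## 6 Appendix

### 6.1 Preliminary results

Let $(a)_n=a(a+1)\cdots(a+n-1)$ and $c_n(\kappa)=(-\kappa)_n/n!$. Thus $(1-u)^\kappa=\sum_nc_n(\kappa)u^n$ and $c_n(\kappa)=O(n^{-\kappa-1})$. Given $\mu$ and $\nu$, put $\sigma=\nu-\mu$ and $\bar\sigma=\bar F_\nu-\bar F_\mu$. For $0\le k<k'$ and any measure with a finite absolute moment of order $k'$, Fubini's theorem gives

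$$U_{k'}(y)=\frac1{B(k+1,k'-k)}\int_y^\infty(z-y)^{k'-k-1}U_k(z)\,dz.\tag{6}$$

**Lemma 1** Let $k,y_1>0$ and $\int_{y_1}^\infty x^{k-1}|f(x)|dx<\infty$. If $\int_y^\infty(x-y)^{k-1}f(x)dx=0$ for all $y>y_1$, then $f=0$ almost everywhere on $(y_1,\infty)$.

*Proof* The function $g(u)=u^{-k-1}f(1/u)$ is integrable on $(0,1/y_1)$, and $\int_0^v(v-u)^{k-1}g(u)du=0$ there. Convolve with $v^{n-k-1}$ for an integer $n>k$, and differentiate $n$ times. □

For $k>0$ and $z\in\mathbb C\setminus[0,\infty)$, define with the principal branch

$$\Psi_k^\mu(z)=\int(1-x/z)^k\mu(dx).$$

This function is holomorphic. By dominated convergence, it extends continuously to each side of $(0,\infty)$, with

$$\Psi_k^\mu(y\pm i0)=y^{-k}\big(V_k^\mu(y)+e^{\pm i\pi k}U_k^\mu(y)\big),\tag{7}$$

and it tends to the total mass of $\mu$ uniformly as $|z|\to\infty$.

**Lemma 2** Let $p>1$ and $\mu\sim_p\nu$. For some $y_0>0$, the ratio $D_k=\Psi_k^\sigma/\Psi_k^\mu$ extends holomorphically to $\{|z|>y_0\}$ and tends to 0 at infinity. Moreover,

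$$U_k^\sigma(y)=D_k(y)\,U_k^\mu(y)\quad\text{for }y>y_0.\tag{8}$$

*Proof* For large $|z|$ we have $|\Psi_k^\mu(z)|\ge1/2$. By (2), for large $y$ the pair $(U_k^\sigma,V_k^\sigma)$ is a real multiple of $(U_k^\mu,V_k^\mu)$. By (7), both boundary values of $D_k$ equal that multiplier. Morera's theorem gives the extension, and $D_k\to0$ because $\sigma$ has mass 0. □

**Lemma 3** In the setting of Lemma 2, let $j\geq1$ be such that $D_k(z)=\sum_{n\ge1}d_nz^{-n}=O(z^{-j})$.

(i) As $x\to\infty$, we have $\bar\sigma(x)=O(x^{-j-k})$ and

$$\bar\sigma(x)=\big(d_1+O(1/x)\big)\,x^{-1-k}\int_{(x,\infty)}t^k\mu(dt).$$

(ii) The integrals $\Delta_n=n\int_0^\infty x^{n-1}\bar\sigma(x)dx$ converge absolutely for $1\le n\le j$. For every $\kappa>0$ such that $\mu,\nu\in\mathcal P_{\kappa+1}$,

$$\Psi^\sigma_\kappa(z)=\sum_{n=1}^jc_n(\kappa)\Delta_nz^{-n}+o(|z|^{-j})\quad\text{as }z\to-\infty.$$

*Proof* (i) Fix $y_1>y_0$. For $x>4y_1$ put

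$$S(x)=\int_{(x,\infty)}\frac1{2\pi i}\oint_{|\zeta|=y_1}D_k(\zeta)\frac{(t-\zeta)^k}{(x-\zeta)^{k+1}}\,d\zeta\ \mu(dt)=O(x^{-k-1}).$$

Differentiating $((x-y)/(x-\zeta))^k$ in $x$ shows that

$$k\int_y^t\frac{(x-y)^{k-1}}{(x-\zeta)^{k+1}}\,dx=\frac{(t-y)^k}{(y-\zeta)(t-\zeta)^k}.$$

Also $D_k(y)=(2\pi i)^{-1}\oint D_k(\zeta)(y-\zeta)^{-1}d\zeta$. Therefore, for $y>4y_1$,

$$k\int_y^\infty(x-y)^{k-1}S(x)dx=D_k(y)U_k^\mu(y)=U_k^\sigma(y)=k\int_y^\infty(x-y)^{k-1}\bar\sigma(x)dx.$$

Lemma 1 and right-continuity give $\bar\sigma=S$ on $(4y_1,\infty)$.

For $w\ge1$, write $(w-u)^k(1-u)^{-k-1}=\sum_{n\ge0}P_n(w)u^n$. Then $P_0(w)=w^k$, and Cauchy's estimate on $|u|=1/2$ gives $|P_n(w)|\le C2^nw^k$. Since $|d_n|\le Cy_1^n$, we may integrate term by term:

$$\bar\sigma(x)=\sum_{n\ge j}d_nx^{-n}\int_{(x,\infty)}P_{n-1}(t/x)\,\mu(dt).$$

Both estimates follow.

(ii) Convergence follows from (i), as $k>0$. With $w=-1/z>0$,

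$$\Psi_\kappa^\sigma(z)=\kappa w\int_0^\infty(1+xw)^{\kappa-1}\bar\sigma(x)\,dx.$$

Replace $(1+u)^{\kappa-1}$ by its Taylor polynomial of degree $j-1$. This produces the stated sum. The remainder is bounded by $Cu^{j-1}\min(u,1)$, plus $Cu^{\kappa-1}$ if $\kappa>j$. The first bound contributes $o(w^j)$ by dominated convergence, and the second contributes $O(w^\kappa)=o(w^j)$. □

For $0\le k<k'$ and $j\ge1$, put

$$\vartheta_j(a)=\frac{(a-k')_j}{(a-k)_j},\qquad G_j(y)=\frac1{B(k+1,k'-k)}\int_y^\infty(z-y)^{k'-k-1}\Big(\frac yz\Big)^jU_k^\mu(z)\,dz.$$

The function $\vartheta_j$ increases continuously and strictly from 0 to 1 on $[k',\infty]$. By (6), $0<G_j\le U_{k'}^\mu$.

**Lemma 4** Let $\mu\in\mathcal P_{p'}$. If $G_j(y)/U_{k'}^\mu(y)\to\theta$ as $y\to\infty$, then $\theta=\vartheta_j(1/\gamma(\mu))$.

*Proof* We have $G_j(y)=\int_{(y,\infty)}(x-y)^{k'}f(x/y)\mu(dx)$, where $f(w)=\mathbb E[(1+(w-1)Z)^{-j}]$ and $Z$ has the Beta$(k'-k,k+1)$ law. In particular, $f(x/y)$ increases with $y$.

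Fix $a>k'$ and $x>0$. Two Beta integrals give

$$\int_0^xy^{a-k'-1}(x-y)^{k'}f(x/y)\,dy=\frac{B(a-k'+j,k'-k)\,B(a-k,k+1)}{B(k+1,k'-k)}\,x^a.$$

Dividing by the same expression with $j=0$ shows that the average of $f(x/y)$ over $(0,x)$, with weight $y^{a-k'-1}(x-y)^{k'}$, is $\vartheta_j(a)$. By monotonicity, the average over an initial subinterval is at most $\vartheta_j(a)$, and that over a final subinterval is at least $\vartheta_j(a)$. Integrating against $\mu$ yields, for all $T>0$,

$$\int_0^Ty^{a-k'-1}G_j\,dy\le\vartheta_j(a)\int_0^Ty^{a-k'-1}U_{k'}^\mu\,dy,\qquad\int_T^\infty y^{a-k'-1}G_j\,dy\ge\vartheta_j(a)\int_T^\infty y^{a-k'-1}U_{k'}^\mu\,dy.$$

Now $\int_0^\infty y^{a-k'-1}U^\mu_{k'}dy$ is a positive multiple of $\int x^a\mu(dx)$. Let $T\to\infty$. The first inequality gives $\theta\le\vartheta_j(a)$ if $a>1/\gamma(\mu)$. The second gives $\theta\ge\vartheta_j(a)$ if $k'<a<1/\gamma(\mu)$. Since $0\le\theta\le1$, the claim follows, including at the two endpoints. □

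When $c_j(k)\ne0$, put $\theta_j=c_j(k')/c_j(k)$. For $0\le\gamma<1/k'$,

$$\Lambda_j(p,\gamma)=\Lambda_j(p',\gamma)\iff\theta_j=\vartheta_j(1/\gamma).\tag{9}$$

**Lemma 5** Let $0\le k<k'$ and $\mu,\nu\in\mathcal P_{p'}$. Suppose that, for some $j\ge1$ and $\delta\ne0$,

$$U_\kappa^\sigma(y)=\big(c_j(\kappa)\delta+o(1)\big)y^{-j}U_\kappa^\mu(y)\quad\text{for }\kappa=k,k'.\tag{10}$$

Then $j>k'$, and one of the following holds.

(a) Both $k$ and $k'$ are integers.

(b) Only $k'$ is an integer, and $\gamma(\mu)=1/k'$.

(c) Neither is an integer, $\lfloor k'\rfloor-\lfloor k\rfloor$ is even, $\gamma(\mu)<1/k'$ and $\Lambda_j(p,\gamma(\mu))=\Lambda_j(p',\gamma(\mu))$.

*Proof* Inserting (10) for $\kappa=k$ into (6) gives

$$U_{k'}^\sigma(y)=\big(c_j(k)\delta+o(1)\big)y^{-j}G_j(y).\tag{11}$$

Comparing with (10) for $\kappa=k'$, we find $c_j(k)G_j/U_{k'}^\mu\to c_j(k')$. Hence $|c_j(k')|\le|c_j(k)|$.

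This is impossible if $j\le k'$. Indeed, if $k\ge j-1$, then $0\le k-i<k'-i$ for all $0\leq i<j$. If $k<j-1$, then with $m=\lfloor k\rfloor$,

$$|c_j(k)|<\frac{(m+1)!\,(j-m-1)!}{j!}\le1\le|c_j(k')|.$$

So $j>k'$. For $j>\kappa$, the number $c_j(\kappa)$ vanishes if $\kappa$ is an integer and otherwise has sign $(-1)^{\lfloor\kappa\rfloor+1}$.

If $k$ is an integer, then $c_j(k')=0$, which is (a). Otherwise $\theta_j=\vartheta_j(1/\gamma(\mu))$ by Lemma 4. If this number is 0, we obtain (b). If it is positive, the sign rule and (9) give (c). □

We now prepare the counterexamples. For $t\ge1$, let $\mathcal H_t$ be the space of real power series $b(w)=\sum_{i\ge0}b_iw^i$ with $\|b\|_t^2=\sum(i+1)^{2t}b_i^2<\infty$. It embeds in $\ell^1$. Multiplication is continuous on $\mathcal H_t$, by Young's inequality and $(i+n+1)^t\le2^t((i+1)^t+(n+1)^t)$. Division by $w^j$ is bounded on the subspace of series divisible by $w^j$.

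Fix $s>0$. For $b\in\mathcal H_1$, let $\lambda_b$ be the signed measure with density $b(1)$ on $(0,1)$ and $x^{-s-1}b(1/x)$ on $[1,\infty)$. For $0<\kappa<s$, put

$$\beta_\kappa(a)=B(\kappa+1,a-\kappa),\qquad(T_\kappa b)_i=\beta_\kappa(s+i)\,b_i.$$

As $\beta_\kappa(s+i)$ is of exact order $(i+1)^{-\kappa-1}$, the map $T_\kappa$ is an isomorphism from $\mathcal H_1$ onto $\mathcal H_{\kappa+2}$.

**Lemma 6** There are a function $\chi_\kappa$ and a bounded linear map $A_\kappa:\mathcal H_1\to\mathcal H_{\kappa+2}$ such that, for all $b\in\mathcal H_1$ and $y>1$,

$$U_\kappa^{\lambda_b}(y)=y^{\kappa-s}(T_\kappa b)(1/y),\qquad V_\kappa^{\lambda_b}(y)=y^\kappa(A_\kappa b)(1/y)+\chi_\kappa(y)U_\kappa^{\lambda_b}(y).$$

If $b$ is divisible by $w^j$, where $j\ge0$, then $(A_\kappa b)_n=c_n(\kappa)\int x^n\lambda_b(dx)$ for $n\le j$.

*Proof* Take $b=w^i$, and write $a=s+i$ and $c_n=c_n(\kappa)$. The formula for $U$ is a Beta integral. If $s$ is not an integer, the binomial series gives

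$$y^{-\kappa}V_\kappa^{\lambda_b}(y)=\sum_nc_n\Big(\frac1{n+1}+\frac1{a-n}\Big)y^{-n}+y^{-a}\sum_n\frac{c_n}{n-a}.$$

The last sum equals $B(-a,\kappa+1)$, by termwise integration for $a<0$ and analytic continuation. The reflection formula turns this into

$$\sum_n\frac{c_n}{n-a}=(\sin\pi\kappa\,\cot\pi a-\cos\pi\kappa)\,\beta_\kappa(a).\tag{12}$$

The factor in parentheses does not depend on $i$, and we take it as $\chi_\kappa$.

If $s$ is an integer, the two terms with vanishing denominator are replaced by $c_ay^{-a}\log y$. Comparing residues and constant terms in (12) gives

$$c_a=-\frac{\sin\pi\kappa}{\pi}\beta_\kappa(a),\qquad\sum_{n\ne a}\frac{c_n}{n-a}=-\cos(\pi\kappa)\,\beta_\kappa(a)+\frac{\sin\pi\kappa}\pi\beta_\kappa'(a).$$

We then take $\chi_\kappa(y)=-\cos\pi\kappa-\pi^{-1}\sin(\pi\kappa)\log y$.

Summation over $i$ is justified by $b\in\ell^1$. In both cases it gives the formula for $V$, with

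$$(A_\kappa b)_n=\frac{c_n}{n+1}\sum_{i:\,s+i\ne n}\frac{(s+i+1)b_i}{s+i-n}+\sum_{i:\,s+i=n}\Big(\frac{c_n}{n+1}+\frac{\sin\pi\kappa}\pi\beta_\kappa'(n)\Big)b_i.$$

By Hilbert's inequality [11, Chapter VIII], the matrix with entries $1/(s+i-n)$, set to 0 where the denominator vanishes, is bounded on $\ell^2$. Both $c_n$ and $\beta'_\kappa(n)$ are $O(n^{-\kappa-1})$, so $A_\kappa$ is bounded. Finally, for $n<a$ the $n$-th moment of $\lambda_{w^i}$ is $1/(n+1)+1/(a-n)$, which gives the last claim. □

**Proposition 1** Assume either of the following.

(A) $\mathcal K=\{k\}$, with $0<k<s$ and $j=1$.

(B) $\mathcal K=\{k,k'\}$, with $0<k<k'<s$, both non-integers, and $\theta_j=\vartheta_j(s)$.

Then there are laws $\mu,\nu$ satisfying $(\mathcal V_{1/s})$ such that $\mu\sim_{\kappa+1}\nu$ for all $\kappa\in\mathcal K$, and $\int x^j(\nu-\mu)(dx)$ converges absolutely and is nonzero.

*Proof* *Step 1: the measures.* Let $0<\tau<1/2$ and $\varepsilon>0$. On the $j+1$ points $0,\tau/j,\dots,\tau$, consider three measures:

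- $\mu_0$, the uniform probability;
- $\sigma_0$, the signed measure whose moments of orders $0,\dots,j$ are $0,\dots,0,1$;
- for $v\in\mathcal H_1$, the signed measure $\pi_v$ whose moments of orders $0,\dots,j$ are those of $\lambda_{w^jv}$.

The map $v\mapsto\pi_v$ is bounded and linear. For $u,v\in\mathcal H_1$ put

$$\tilde\mu=\mu_0+\varepsilon\lambda_u,\qquad\tilde\sigma=\sigma_0+\varepsilon(\lambda_{w^jv}-\pi_v).$$

For a measure $m$ on $[0,\tau]$, write $A_\kappa[m](w)=\int(1-xw)^\kappa m(dx)$, and set

$$a_\kappa(u)=A_\kappa[\mu_0]+\varepsilon A_\kappa u,\qquad e_\kappa(v)=A_\kappa[\sigma_0]+\varepsilon\big(A_\kappa(w^jv)-A_\kappa[\pi_v]\big).$$

By Lemma 6, the constant coefficient of $a_\kappa(u)$ is the mass of $\tilde\mu$, and $e_\kappa(v)=c_j(\kappa)w^j+O(w^{j+1})$. In $U_\kappa^{\tilde\sigma}V_\kappa^{\tilde\mu}-U_\kappa^{\tilde\mu}V_\kappa^{\tilde\sigma}$ the terms containing $\chi_\kappa$ cancel. This difference therefore vanishes on $(1,\infty)$ provided

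$$E_\kappa(u,v):=w^{-j}\big[T_\kappa(w^jv)\cdot a_\kappa(u)-T_\kappa u\cdot e_\kappa(v)\big]=0\quad\text{in }\mathcal H_{\kappa+2}.$$

*Step 2: the equations are nearly diagonal.* The $n$-th moment of $\mu_0$ is at most $\tau^n$, and that of $\sigma_0$ is at most $C\tau^{n-j}$ in absolute value. Choose first $\tau$ and then $\varepsilon$ small. The affine maps $a_\kappa-1$ and $e_\kappa-c_j(\kappa)w^j$, from $\mathcal H_1$ to $\mathcal H_{\kappa+2}$, then have arbitrarily small constant and linear parts.

Divide the $i$-th coefficient of $E_\kappa$ by $\beta_\kappa(s+j+i)$. The equations become

$$v_i-\ell_{\kappa,i}u_i+N_\kappa(u,v)_i=0,\qquad\ell_{\kappa,i}=c_j(\kappa)\frac{(s+i+1)_j}{(s+i-\kappa)_j}.\tag{13}$$

On any fixed ball, the supremum and the Lipschitz constant of $N_\kappa:\mathcal H_1^2\to\mathcal H_1$ are as small as we wish.

*Step 3: solving them.* In case (A), take $u=1$ and solve (13) for $v$ by the contraction principle.

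In case (B), fix $u_0=1$. The equation with $i=0$ reads exactly

$$v_0\,\tilde\mu([0,\infty))=\ell_{\kappa,0}.$$

We have $\ell_{k',i}/\ell_{k,i}=\vartheta_j(s)/\vartheta_j(s+i)$. This is 1 for $i=0$, so the two equations with $i=0$ coincide, and we discard one of them. For $i\ge1$ the ratio is at most $\vartheta_j(s)/\vartheta_j(s+1)<1$, while $|\ell_{k,i}|$ is bounded above and away from 0. The $2\times2$ blocks of (13) in the unknowns $(u_i,v_i)$ thus have uniformly bounded inverses.

The linear part of the remaining system is therefore an isomorphism, and the unperturbed solution is the pair of constant series $(1,\ell_{k,0})$. The contraction principle gives a solution arbitrarily close to it. In both cases we may assume $\|u-1\|_{\ell^1}\le1/2$.

*Step 4: positivity.* The density of $\lambda_u$ is at least $\frac12\min(1,x^{-s-1})$, and $\mu_0$ charges every atom of $\tilde\sigma$. Hence $\tilde\mu\ge0$ and $|\tilde\sigma|\le C\tilde\mu$. For small $\eta>0$, the measures $\tilde\mu$ and $\tilde\mu+\eta\tilde\sigma$ are positive and have the same mass. Normalize them to obtain $\mu$ and $\nu$.

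These laws satisfy (2) for each $\kappa\in\mathcal K$. Their densities are asymptotic to a positive multiple of $x^{-s-1}$, which gives $(\mathcal V_{1/s})$. Finally, $\int x^j\tilde\sigma(dx)=1$. □

### 6.2 Proofs of main results

**Proof of Theorem 1** Part (ii) is case (A) of Proposition 1, with $s=1/\gamma$.

For (i), Lemma 3 with $j=1$ shows that $\Delta$ converges absolutely and that $d_1=-k\Delta$. By Karamata's theorem [4], $\int_{(x,\infty)}t^k\mu(dt)\sim x^k\bar F_\mu(x)/(1-k\gamma)$. Hence

$$\bar\sigma(x)=\Big(-\frac{k\Delta}{1-k\gamma}+o(1)\Big)\frac{\bar F_\mu(x)}x.\tag{14}$$

In particular $\nu\in\mathcal P_{p'}$. We claim that

$$\frac{U^\sigma_{k'}(y)}{U^\mu_{k'}(y)}=\Big(-\frac{k\Delta(1-k'\gamma)}{1-k\gamma}+o(1)\Big)\frac1y,\qquad\frac{V^\sigma_{k'}(y)}{V^\mu_{k'}(y)}=\frac{-k'\Delta+o(1)}y.$$

For $k'=0$ this follows directly from (14). For $k'>0$, the first relation follows by integrating (14) against $(x-y)^{k'-1}$ and using Potter's bounds [4], since

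$$\frac{B(k',1/\gamma+1-k')}{B(k',1/\gamma-k')}=1-k'\gamma.$$

For the second, note that $V_{k'}^\mu(y)\sim y^{k'}$ and $V^\sigma_{k'}(y)=-k'\int_0^y(y-x)^{k'-1}\bar\sigma(x)dx$. Use dominated convergence on $(0,y/2)$, and the bound $\bar\sigma=o(1/y)$ on $(y/2,y)$.

With $H_\mu=\log(U^\mu_{k'}/V_{k'}^\mu)$, we obtain

$$H_\nu(y)-H_\mu(y)=\frac{\xi+o(1)}y,\qquad\xi=\frac{(k'-k)\Delta}{1-k\gamma}.\tag{15}$$

Next let $y\to\infty$ and $t\downarrow0$. By $(\mathcal V_\gamma)$, $\bar F_\mu(ze^t)=\bar F_\mu(z)e^{-t/\gamma+o(t)}$ uniformly in $z\ge y/2$. So replacing $y$ by $ye^t$ multiplies $y^{-k'}U^\mu_{k'}(y)$ by $e^{-t/\gamma+o(t)}$.

The same replacement changes $y^{-k'}V^\mu_{k'}(y)$ by $o(t)$. This is clear for $k'=0$. For $k'>0$, write

$$y^{-k'}V^\mu_{k'}(y)=1-k'\int_0^1(1-w)^{k'-1}\bar F_\mu(wy)\,dw.$$

The range $w>1/2$ contributes a change of $O(t\bar F_\mu(y/2))$. On the other range the weight is bounded, and a change of variable gives

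$$\int_0^{1/2}\big(\bar F_\mu(wy)-\bar F_\mu(wye^t)\big)dw\le(1-e^{-t})\int_0^{1/2}\bar F_\mu(wy)\,dw=o(t).$$

Thus $H_\mu(ye^t)-H_\mu(y)=-t/\gamma+o(t)$. Together with (15), this gives, for each fixed real $c$,

$$H_\nu(y+c)-H_\mu(y)=\big(\xi-c/\gamma+o(1)\big)/y.$$

Take $y=q_\mu^{(p')}(\alpha)$, so that $H_\mu(y)=\log((1-\alpha)/\alpha)$. As $H_\nu$ is nonincreasing, choosing $c$ on either side of $\gamma\xi$ proves (3). □

**Proof of Theorem 2** Assume (4). If $k=0$, set $D_k=0$, so that (8) still holds.

*Case 1: $D_k\equiv0$.* Then $U_k^\sigma$ vanishes for large $y$. By (6) so does $U_{k'}^\sigma$, and hence $D_{k'}\equiv0$. By the identity theorem, $\Psi_\kappa^\sigma\equiv0$ for each positive $\kappa\in\{k,k'\}$.

If one such $\kappa$ is not an integer, (7) gives $U_\kappa^\sigma=0$ on $(0,\infty)$, and Lemma 1 gives $\mu=\nu$. If both are integers, Lemma 1 gives $\bar\sigma(x)=0$ for large $x$, and the vanishing of the polynomial $\Psi^\sigma_{k'}$ in $1/z$ means that the first $k'$ moments agree.

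*Case 2: $D_k(z)\sim dz^{-j}$ with $d\ne0$.* Since $D_k$ is holomorphic at infinity, this is the only other possibility. Lemma 3(ii) with $\kappa=k$ gives $c_j(k)\Delta_j=d$, and $c_n(k)\Delta_n=0$ for $n<j$. As $c_j(k)\ne0$ implies $c_n(k)\ne0$ for $n<j$, we get

$$\Delta_1=\dots=\Delta_{j-1}=0,\qquad\Delta_j\ne0.$$

Lemma 3(ii) with $\kappa=k'$ now gives $z^jD_{k'}(z)\to c_j(k')\Delta_j$ as $z\to-\infty$. Because $D_{k'}$ is holomorphic at infinity, the same limit holds as $z\to+\infty$. By (8), condition (10) holds with $\delta=\Delta_j$, and Lemma 5 gives $j>k'$.

If $k'$ were an integer, we would have $\Psi_{k'}^\sigma(z)=\sum_{n=1}^{k'}c_n(k')\Delta_nz^{-n}\equiv0$. Then $U^\sigma_{k'}(y)=0$ for large $y$, which contradicts (11). So alternative (c) of Lemma 5 holds. Case 2 can therefore occur only in the setting of (iii), with $\gamma(\mu)\in\mathcal E(p,p')$.

This proves (ii), uniqueness in (iii), and necessity in (i). For sufficiency in (i), let $\kappa\in\{k,k'\}$. For large $y$, we have $U_\kappa^\sigma(y)=0$ and $V_\kappa^\sigma(y)=\int(y-x)^\kappa\sigma(dx)=0$.

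It remains to describe $\mathcal E(p,p')$ in (iii). For $j\le k'$, the proof of Lemma 5 shows $|\theta_j|>1$, so (9) has no solution. For $j>k'$, we have $\theta_j>0$ and $\theta_{j+1}/\theta_j=(j-k')/(j-k)$, so $\theta_j$ decreases strictly to 0. From the first $j$ with $0<\theta_j\le1$ onwards, (9) thus has a unique solution $\gamma_j\in[0,1/k')$, and only the first of these can be 0. For finite $a>k'$ and $j>k'$,

$$\frac{\vartheta_{j+1}(a)/\theta_{j+1}}{\vartheta_j(a)/\theta_j}=1+\frac{a(k'-k)}{(a+j-k)(j-k')}>1.$$

It follows that $\gamma_{j+1}>\gamma_j$. For each $\gamma_j>0$, case (B) of Proposition 1 with $s=1/\gamma_j$ provides the counterexample. □

**Proof of Corollary 1** Suppose that $\mu\ne\nu$, and put $\gamma=\gamma(\mu)$ and $s=1/\gamma$. Case 2 above applies to the pairs $(p_1,p_2)$ and $(p_1,p_3)$ with the same $j$, because $j$ is determined by $D_{p_1-1}$. So $h(k)=\log|\Lambda_j(k+1,\gamma)|$ takes one value three times on $(0,\min(1,s))$. Now

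$$h'(k)=\frac1k-\sum_{i=1}^{j-1}\frac1{i-k}+\sum_{i=1}^j\frac1{s+i-1-k},$$

where the last sum is 0 if $s=\infty$. If $j=1$ or $s\le1$, then $h'>0$. Otherwise a termwise comparison gives $h''(k)\le-k^{-2}+(j-k)^{-2}<0$. In either case $h$ takes no value three times, a contradiction. □

**Proof of Theorem 3** For $\kappa\ge0$, the function $(1-u)^\kappa\mathbb 1_{\{u\le1\}}$ differs from $\sum_{n\le J}c_n(\kappa)u^n$ by $O(u^J\min(u,1))$ on $[0,\infty)$. With $\Delta_n=\int x^n\sigma(dx)$, dominated convergence gives

$$y^{-\kappa}V_\kappa^\sigma(y)=\sum_{n=1}^Jc_n(\kappa)\Delta_ny^{-n}+o(y^{-J}).\tag{16}$$

Also, (5) with $r=\kappa+1$ is equivalent to

$$U_\kappa^\sigma/U_\kappa^\mu=V_\kappa^\sigma/V_\kappa^\mu+o(y^{-J}).\tag{17}$$

Suppose that $j\le J$ is the first index with $\Delta_j\ne0$. Then (10) holds with $\delta=\Delta_j$. Lemma 5 gives $j>k'$, so $\gamma(\mu)\le1/j<1/k'$, which excludes its alternative (b). The hypotheses exclude (a) and (c). Hence $\Delta_1=\dots=\Delta_J=0$.

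By (16) and (17), $U_k^\sigma=o(y^{-J})U_k^\mu$. By (6), the same holds at every higher admissible order. Together with (16), this gives (17), and so (5), at those orders. □

**Proof of Corollary 2** (i) L^r-quantiles are equivariant under increasing affine maps. Translate $\mu_{\mathbf x'}$ and the image of $\mu_{\mathbf x}$ by a common constant so that both live on $[0,\infty)$, and apply Theorem 2(ii).

(ii) Let $\mathbf x_n\to\mathbf x$. By the moment bound, every subsequence of $(\mu_{\mathbf x_n})$ has a further subsequence converging weakly to some law $\nu$, with $y^{p'-1}$ uniformly integrable.

For an order $r=\kappa+1>1$ in $\{p,p'\}$, pass to the limit in the equation $\alpha U_\kappa=(1-\alpha)V_\kappa$ at the point $q^{(r)}(\alpha|\mathbf x_n)$. This gives (2) for $\mu_{\mathbf x}$ and $\nu$ at that order. In particular $\nu$ has unbounded support. For $r=1$, weak convergence implies convergence of the quantile functions almost everywhere, and left-continuity gives $\nu\sim_1\mu_{\mathbf x}$.

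By Theorem 2(ii), $\nu=\mu_{\mathbf x}$. Hence $\mu_{\mathbf x_n}\to\mu_{\mathbf x}$ weakly. Since the limit is atomless, the distribution functions converge uniformly. □
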